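\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hs}[1]{\lVert#1\rVert_{\mathrm{HS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\title{Better than Exact: Optimal Kernel PCA\\ by Ensemble Nystr\"om Sampling}
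\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nystr\"om approximations to kernel principal component analysis (PCA) are known to match the accuracy of the exact method at a lower cost. We show that subsampling can be strictly more accurate. The estimator splits $n$ observations into blocks of size $m$, averages the regularized Nystr\"om projections of the blocks, and keeps $\ell$ leading eigenfunctions. For every kernel and distribution with $\E k(X,X)<\infty$, its reconstruction error is within a factor $1+O(L/m+m\log n/n)$ of the best approximation by $\ell$ factors of coherence $L$, provided $L\log n\lesssim m\lesssim n/\log n$. No eigengap, eigenvalue decay or higher moment of the residual is required. When the leading $\ell$ eigenfunctions have coherence $L$, the benchmark is population kernel PCA, and $m\asymp\sqrt{nL/\log n}$ gives a relative excess error of order $\sqrt{L\log n/n}$. We prove that this rate is minimax optimal. On the same class, exact kernel PCA is not uniformly consistent, and it loses a power of $n$ even for bounded kernels with polynomially decaying eigenvalues. The subsample size is therefore a regularization parameter for PCA, as it is for regression.
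\end{abstract}

\section{Introduction}\label{sec:intro}

Subsampling entered kernel methods as a way to save time and memory \citep{WS01}. In kernel ridge regression it has two further properties. A moderate number of landmarks costs nothing in accuracy \citep{Bach13,AM15}. Moreover, the number of landmarks acts as a regularization parameter, so that using fewer of them can lower the test error \citep{RCR15}.

\citet{SSRR20} asked how much of this picture extends to unsupervised learning. They proved the first property for kernel PCA \citep[KPCA;][]{SSM98}: the Nystr\"om version obeys the same reconstruction error bound as the exact method, up to constants. \citet{SS22} extended this to centered covariance operators. The second property was left open. In the experiments of \citet{SSRR20}, the approximation appears to overtake the exact method when many components are kept. This cannot happen in exact arithmetic for the training error reported there, which exact KPCA minimizes. For the population error it is a real question. Is exact KPCA the right benchmark, or can subsampling improve on it?

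We show that subsampling can improve on it by a polynomial factor, and can reach the statistical limit. We study an ensemble Nystr\"om estimator (EN-KPCA) built from blocks of $m$ points. It differs from Nystr\"om KPCA by one block-diagonal weight matrix. For a given ridge, which is selected from the data, it has the same $O(nm^2)$ time and $O(m^2)$ space requirements. Our main result, Theorem~\ref{thm:main}, is an oracle inequality that holds for every distribution with a finite second moment. In particular, if the leading $\ell$ eigenfunctions have coherence $L$, then with high probability
\begin{equation}\label{eq:intro}
\frac{\text{reconstruction error of EN-KPCA}}{\text{reconstruction error of population KPCA}}\le 1+O\Big(\frac Lm+\frac{m\log n}{n}\Big).
\end{equation}
Nothing is assumed about the eigenvalues or the remaining eigenfunctions. Theorem~\ref{thm:lower} shows that neither $L/m$ nor $m/n$ can be removed from \eqref{eq:intro}, and that no estimator improves on the rate obtained by balancing the two terms. It also shows that the ratio need not tend to one for exact KPCA, which is the case $m=n$. Corollary~\ref{cor:poly} treats the setting of \citet{SSRR20}, with eigenvalues of order $j^{-\alpha}$ and $\ell\asymp n^{\theta/\alpha}$, $\theta\le1$. For $L\asymp\ell$, the worst-case relative excess error drops from at least $n^{-(1-\theta)/2}$ for exact KPCA to $n^{-(1-\theta/\alpha)/2}\sqrt{\log n}$.

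Earlier bounds on the reconstruction error constrain the whole feature vector. They assume either a bounded norm, in which case the error is measured on the scale of that bound \citep{STWCK05,BBZ07,MR26}, or sub-Gaussian tails in every direction \citep{RW20,MW20}. Robust covariance estimators need fourth moments, often with a kurtosis bound in every direction \citep{Minsker18,Giulini18,OR19,MZ20}. Coherence of the leading eigenspace alone is the usual hypothesis for uniform Nystr\"om sampling \citep{TR10,GM16}, but that literature approximates a given Gram matrix and does not address estimation error. To our knowledge, no estimator was known to make the ratio in \eqref{eq:intro} tend to one uniformly under this hypothesis.

Averaging over subsamples is not new. It appears in the ensemble Nystr\"om method of \citet{KMT09} and in distributed PCA \citep{FWWZ19}. The closest work is that of \citet{JHHE24} and \citet{HJHE25}, who apply PCA to generalized means of block covariance matrices, including the harmonic mean that underlies our estimator. They study asymptotic efficiency and the sensitivity of the eigenvalue ordering to outliers. Our contribution is the finite-sample oracle inequality, its optimality, and the separation from exact KPCA. The proof makes use of the bias of inverted subsample covariances, which is usually treated as an error to be removed \citep{DLDM21}. Here this bias plays a role similar to the variance penalty of \citet{MP09}. For an analogous failure of empirical risk minimization in linear regression, see \citet{MVZ21}.

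Section~\ref{sec:notation} fixes notation and Section~\ref{sec:method} describes the estimator. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. The appendix contains a perturbation inequality and the standard concentration bounds that we use.

\section{Definitions and Notation}\label{sec:notation}

For vectors $x,y$ in Hilbert spaces, $x\otimes y$ is the operator $v\mapsto\inner yv x$. The symbol $\norm\cdot$ denotes the Hilbert norm of a vector or the operator norm of an operator, and $\hs\cdot$ is the Hilbert--Schmidt norm. We write $\preceq$ for the semidefinite order and $A^+$ for the pseudoinverse. The $j$th largest eigenvalue of a positive compact operator $A$ is $\lambda_j(A)$, taken to be zero beyond its rank. The compression of $A$ to a closed subspace $V$ is denoted by $A_V$. If $A$ is positive and invertible, then
\begin{equation}\label{eq:compress}
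(A_V)^{-1}\preceq (A^{-1})_V,
\end{equation}
because $\inner f{A^{-1}f}=\sup_g\{2\inner fg-\inner g{Ag}\}$. The notation $a\lesssim b$ means $a\le cb$ for a constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants are universal, except that they may depend on the parameters of an assumed eigenvalue decay. The standard basis of the sequence space $l^2$ is $(e_j)$.

\section{Kernel PCA by Ensemble Nystr\"om Sampling}\label{sec:method}

Let $X_1,\dots,X_n$ be independent copies of $X\sim\Pb$. We make one standing assumption.

\begin{assumption}\label{ass}
$\Hk$ is a separable reproducing kernel Hilbert space with a measurable kernel $k$, and $\E k(X,X)<\infty$.
\end{assumption}

\subsection{Population, Empirical and Nystr\"om KPCA}

Put $\xi=k(\cdot,X)$ and $\xi_i=k(\cdot,X_i)$. The uncentered covariance operator $C=\E[\xi\otimes\xi]$ is trace class, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenfunctions $\phi_j$. The reconstruction error of an orthogonal projector $P$ is
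\[
R(P)=\E\norm{(I-P)\xi}^2=\tr((I-P)C).
\]
Its minimum over projectors of rank at most $\ell$ is $R_{C,\ell}=\sum_{j>\ell}\lambda_j$. Exact, or empirical, KPCA (EKPCA) projects onto $\ell$ leading eigenfunctions of $C_n=\frac1n\sum_i\xi_i\otimes\xi_i$. Nystr\"om KPCA (NY-KPCA) does the same after compressing $C_n$ to the span of $m$ of the $\xi_i$, called landmarks.

Suppose $\kappa=\sup_xk(x,x)<\infty$, and let
\[
\mathcal N_C(t)=\tr(C(C+tI)^{-1}),\qquad \mathcal N_{C,\infty}(t)=\sup_x\inner{k(\cdot,x)}{(C+tI)^{-1}k(\cdot,x)}.
\]
For $\kappa\log n/n\lesssim t\le\lambda_1$, \citet{SSRR20} bound the error of NY-KPCA by $\mathcal N_C(t)(6\lambda_\ell+42t)$, using $\mathcal N_{C,\infty}(t)$ uniform landmarks up to a logarithm. This bound is never below $6R_{C,\ell}$. To compare methods more finely we use the \emph{relative excess error}
\[
\Ex(P)=R(P)/R_{C,\ell}-1,
\]
defined when $R_{C,\ell}>0$.

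\subsection{Approximate Kernel PCA using an Ensemble of Subsamples}

Split the sample into $B=\lfloor n/m\rfloor$ disjoint blocks $I_1,\dots,I_B$ of size $m$, ignoring any leftover points. Write $\av_b$ for $\frac1B\sum_{b=1}^B$. For $t>0$ define
\[
C^{(b)}=\frac1m\sum_{i\in I_b}\xi_i\otimes\xi_i,\qquad F_{b,t}=C^{(b)}(C^{(b)}+tI)^{-1},\qquad \bar F_t=\av_bF_{b,t}.
\]
We extend these to $t=0$ by continuity, so that $F_{b,0}$ is the Nystr\"om projector onto the span of block $b$. The landmarks are the points of the first $q\le B$ blocks. The value $q=1$ suffices for constant confidence. Let $\Hk_0$ be the span of the landmarks and $\Pi$ the projector onto it.

\begin{definition}[EN-KPCA]\label{def:est}
Let $\gamma_j(t)=\lambda_j(\Pi\bar F_t\Pi)$ and
\[
\hat t=\inf\{t\in2^{\mathbb Z}:\gamma_{\ell+1}(t)\le1/2\}.
\]
The estimator $\hat P$ is the projector onto $\ell$ leading eigenfunctions of $\Pi\bar F_{\hat t}\Pi$. If $\dim\Hk_0\le\ell$, then $\hat P=\Pi$.
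\end{definition}

Each $\gamma_j$ is continuous and nonincreasing on $[0,\infty)$ and vanishes at infinity. Hence $\hat t\in2^{\mathbb Z}\cup\{0\}$ and $\gamma_{\ell+1}(\hat t)\le1/2$. For $m=n$, the operator $\bar F_t$ is an increasing function of $C_n$, and we recover EKPCA. For $m<n$ and $t>0$, the operator $t(I-\bar F_t)^{-1}$ is the harmonic mean of the $C^{(b)}+tI$, whereas EKPCA uses their arithmetic mean. A single observation can change $\bar F_t$ by at most $1/B$ in norm.

To compute $\hat P$, let $\mathbf K_{bb}$ be the Gram matrix of block $b$ and $\mathbf K_{00}$ that of the landmarks. Let $\mathbf K_{0b}=\mathbf K_{b0}^\top$ hold the kernel values between the landmarks and block $b$, and let $Z_0:\Hk\to\R^{qm}$ be evaluation at the landmarks.

\begin{proposition}\label{prop:matrix}
For $t\ge0$, the operator $\Pi\bar F_t\Pi$ is positive definite on $\Hk_0$. Its eigenpairs there are $(\gamma,Z_0^*(\mathbf K_{00}^+)^{1/2}\mathbf u)$, where $(\gamma,\mathbf u)$ ranges over the eigenpairs with $\gamma>0$ of
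\[
\mathbf M_t=(\mathbf K_{00}^+)^{1/2}\Big[\av_b\mathbf K_{0b}(\mathbf K_{bb}+mt\mathbf I)^+\mathbf K_{b0}\Big](\mathbf K_{00}^+)^{1/2}.
\]
\end{proposition}

Deleting the factors $(\mathbf K_{bb}+mt\mathbf I)^+$ gives NY-KPCA. For one value of $t$, forming and diagonalizing $\mathbf M_t$ takes $O(qnm)$ kernel evaluations, $O(q^2nm^2)$ operations and $O(q^2m^2)$ memory. After testing $t=0$, one finds $\hat t$ by doubling and bisecting its exponent.

\subsubsection{Coherence}

The \emph{coherence} of the leading $\ell$ eigenfunctions, for $\lambda_\ell>0$, is
\[
L_{C,\ell}=\operatorname*{ess\,sup}\sum_{j\le\ell}\frac{\phi_j(X)^2}{\lambda_j}.
\]
It satisfies $\ell\le L_{C,\ell}\le2\mathcal N_{C,\infty}(\lambda_\ell)$. It is of order $\ell$ if the first $\ell$ eigenfunctions, normalized in $L^2(\Pb)$, are uniformly bounded. Unlike $\mathcal N_{C,\infty}$, it does not involve the eigenfunctions that KPCA discards. Our oracle inequality allows more general features.

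\begin{definition}\label{def:factor}
Let $L\ge\ell$. An \emph{$(\ell,L)$-factor} is a random vector $\psi\in\R^\ell$, defined jointly with $X$, such that
\[
\E[\psi\psi^\top]=I\qquad\text{and}\qquad\E\big[\norm\psi^2\,\one\{\norm\psi^2>L\}\big]\le1/n.
\]
Its \emph{residual variance} is $\sigma^2(\psi)=\min_W\E\norm{\xi-W\psi}^2$, where $W:\R^\ell\to\Hk$ is linear.
\end{definition}

If $L_{C,\ell}\le L$, then $\psi=(\phi_j(X)/\sqrt{\lambda_j})_{j\le\ell}$ is such a factor, and $\sigma^2(\psi)=R_{C,\ell}$. As a second example, suppose $\xi=W\psi+z$, with a standard Gaussian latent vector $\psi$ and arbitrary noise $z$. Then $\psi$ is a factor with $L\lesssim\ell+\log n$ and $\sigma^2(\psi)\le\E\norm z^2$. The estimator never observes $\psi$.

\section{Computational vs.~Statistical Trade-Off: Main Results}\label{sec:results}

Our main theorem says that EN-KPCA competes with every factor whose coherence is small compared with the block size.

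\begin{theorem}\label{thm:main}
There are universal constants $c_0,c_1$ with the following property. Suppose Assumption~\ref{ass} holds, $0<\delta\le1/2$, $L\ge\ell$, and
\[
c_0L\log\frac n\delta\le m\le\frac{n}{c_0\log(n/\delta)}.
\]
Then, for every $(\ell,L)$-factor $\psi$,
\begin{equation}\label{eq:main}
\Pb^n\left\{R(\hat P)\le\Big[1+c_1\Big(\frac Lm+\frac mn\log\frac n\delta\Big)\Big]\sigma^2(\psi)\right\}\ge1-\delta-100^{-q}.
\end{equation}
In particular, \eqref{eq:main} holds with $R_{C,\ell}$ in place of $\sigma^2(\psi)$ whenever $L_{C,\ell}\le L$.
\end{theorem}

The next theorem compares \eqref{eq:main} with exact KPCA and with all other estimators. Its examples use a bounded kernel. Let $\Cl(\ell,L)$ be the class of distributions on the unit ball of $l^2$, with the linear kernel, for which $L_{C,\ell}\le L$ and $R_{C,\ell}>0$. Any kernel with $\kappa\le1$ reduces to the linear kernel on this ball through its feature map. An \emph{estimator} is a possibly randomized map from the sample to projectors of rank at most $\ell$.

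\begin{theorem}\label{thm:lower}
The following hold.
\begin{itemize}
\item[(i)] \emph{Exact KPCA fails.} Let $n>\ell$ and $0<\delta\le1/100$. For some $\Pb\in\Cl(\ell,\ell)$, with probability at least $\delta$, the reconstruction error of EKPCA is at least $R_{C,\ell}/(40\delta)$. The same is true of NY-KPCA with more than $\ell$ distinct sample points as landmarks, however they are chosen.
\item[(ii)] \emph{Minimax bound.} Let $L\ge\ell+1$, $0<\delta\le1/4$ and $n\ge L\log(\ell/\delta)$. For every estimator $P$ there is $\Pb\in\Cl(\ell,L)$ such that, with probability greater than $\delta$,
\[
\Ex(P)\ge\frac16\sqrt{\frac{L\log(\ell/\delta)}n}.
\]
\item[(iii)] \emph{Small $m$ hurts.} Let $m\ge L\ge\ell$. For some $\Pb\in\Cl(\ell,L)$, with probability at least $1/3$, every projector $P$ of rank at most $\ell$ with range in the span of $\xi_1,\dots,\xi_m$ has $\Ex(P)\ge L/(4m)$.
\item[(iv)] \emph{Large $m$ hurts.} Let $\ell=1$, and let $m\ge100\log(2n)$ divide $n$. For some $\Pb\in\Cl(1,1)$, with probability at least $1/30$, EN-KPCA has $\Ex(\hat P)\ge m/(25n)$.
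\end{itemize}
\end{theorem}

We draw two consequences. The first is obtained by balancing the terms in \eqref{eq:main}.

\begin{corollary}[Arbitrary eigenvalues]\label{cor:minimax}
Suppose Assumption~\ref{ass} holds, $L_{C,\ell}\le L$, $0<\delta\le1/2$, and $n\ge c_2L\log^3(n/\delta)$ for a large enough universal constant $c_2$. Take $m=\lceil\sqrt{nL/\log(n/\delta)}\,\rceil$ and $q=\lceil\log(1/\delta)\rceil$. Then, with probability at least $1-2\delta$,
\[
R(\hat P)-R_{C,\ell}\lesssim R_{C,\ell}\sqrt{\frac{L\log(n/\delta)}n}.
\]
\end{corollary}

\begin{remark}
$(i)$ By Theorem~\ref{thm:lower}(ii), this rate is minimax optimal up to a constant whenever $\ell/\delta$ is at least a fixed positive power of $n$. This covers $\delta=1/n$ with any $\ell$, and constant $\delta$ with polynomially growing $\ell$. In all other cases the gap is at most $\sqrt{\log n}$.

$(ii)$ By Theorem~\ref{thm:lower}(iii), any method confined to the span of uniform landmarks needs order $\sqrt{nL/\log n}$ of them to reach this rate at $99\%$ confidence. The value of $m$ that regularizes best is thus also the smallest possible.

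$(iii)$ Let $\Pb$ be uniform on a finite data set. Then $L_{C,\ell}/\ell$ is the usual coherence of the leading eigenspace of its Gram matrix. Theorem~\ref{thm:main} finds a subspace within a factor $1+\eps$ of exact KPCA on the whole data set after reading $L_{C,\ell}/\eps^2$ uniformly drawn points, up to logarithms. This number does not depend on the size of the data set.
\end{remark}

The second consequence shows that the advantage over EKPCA persists under a regular spectrum and occurs with probability tending to one.

\begin{corollary}[Polynomial decay of eigenvalues]\label{cor:poly}
Let $\alpha>1$, $0<\theta<\alpha$ and $\ell=2\lceil n^{\theta/\alpha}\rceil$. Let $\Cl_\alpha$ consist of the members of $\Cl(\ell,4\ell)$ with $\underline Aj^{-\alpha}\le\lambda_j\le\bar Aj^{-\alpha}$ for all $j$, where $\underline A>0$ is small enough and $\bar A$ is large enough in terms of $\alpha$. For large $n$ the following hold.
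\begin{itemize}
\item[(i)] Take $m\asymp\sqrt{n\ell/\log n}$ and $q=\lceil\log n\rceil$. For every $\Pb\in\Cl_\alpha$, with probability at least $1-2/n$,
\[
\Ex(\hat P)\lesssim n^{-\frac12(1-\frac\theta\alpha)}\sqrt{\log n}.
\]
\item[(ii)] For every estimator $P$ there is $\Pb\in\Cl_\alpha$ such that, with probability at least $1/6$,
\[
\Ex(P)\gtrsim n^{-\frac12(1-\frac\theta\alpha)}.
\]
\item[(iii)] If $\theta\le1$, there is $\Pb\in\Cl_\alpha$, depending on $n$, such that with probability tending to one the EKPCA projector $P$ satisfies
\[
\Ex(P)\gtrsim n^{-\frac12(1-\theta)}.
\]
\end{itemize}
\end{corollary}

\begin{remark}
$(i)$ The range $\theta<1$ is the one in which \citet{SSRR20} show that EKPCA and NY-KPCA attain the order of $R_{C,\ell}$. Throughout this range, the excess error of EKPCA is suboptimal on $\Cl_\alpha$ by a power of $n$. At $\theta=1$, its relative excess error does not tend to zero.

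$(ii)$ The bounds of \citet{SSRR20} stop improving at $(\log n/n)^{1-1/\alpha}$ under polynomial decay and at $(\log n)^2/n$ under exponential decay. If $L_{C,\ell}\lesssim\ell$, Theorem~\ref{thm:main} gives $R(\hat P)=(1+o(1))R_{C,\ell}$ for all $\ell=o(n/\log^2n)$, with a suitable $m$. For $\lambda_j\asymp e^{-\tau j}$ this error is of order $e^{-\tau\ell}$.

$(iii)$ These are comparisons of worst-case errors. They do not say that EN-KPCA wins on each distribution. In our examples, EKPCA loses because it overrates directions that are carried by few observations.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:matrix}}

If $\inner f{\bar F_tf}=0$, then $f$ is orthogonal to every block, and hence to $\Hk_0$. This proves positive definiteness. Let $Z_b$ be evaluation at block $b$. Then $C^{(b)}=Z_b^*Z_b/m$, so $F_{b,t}=Z_b^*(\mathbf K_{bb}+mt\mathbf I)^+Z_b$. The map $J=Z_0^*(\mathbf K_{00}^+)^{1/2}$ is a partial isometry with $JJ^*=\Pi$, and $J^*\bar F_tJ=\mathbf M_t$. It therefore carries the eigenvectors of $\mathbf M_t$ with positive eigenvalues isometrically to the eigenfunctions of $\Pi\bar F_t\Pi$ in $\Hk_0$.\qed

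\subsection{Proof of Theorem~\ref{thm:main}}

We show that the harmonic mean lies, up to small errors, between the covariance explained by the factor and the full covariance. The lower estimate comes from regressing $\xi$ on $\psi$ within each block (Lemma~\ref{lem:blocks}). The upper estimate holds for any distribution (Lemma~\ref{lem:upper}). Lemma~\ref{lem:tail} controls $\hat t$, and Proposition~\ref{prop:pert} turns the two estimates into an error bound. The lemmas are proved after the main argument.

Replacing $n$ by $mB\in[n/2,n]$ changes only constants, so assume $n=mB$. Put
\[
\Lambda=\log\frac n\delta,\qquad\eps=\frac Lm+\frac\Lambda B,\qquad\sigma^2=\sigma^2(\psi).
\]
The constants hidden in $\lesssim$ do not depend on $c_0$, which is chosen last and large. The hypotheses imply that $n$ is large, that $\Lambda\ge1$, and that
\[
\max\big(\ell/n,\sqrt{L\Lambda/n}\,\big)\le\eps\le2/c_0.
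\]
Call an event \emph{likely} if it has probability at least $1-e^{-10\Lambda}$. Any $n^2$ likely events hold together with probability at least $1-\delta/2$.

Enlarge the probability space so that the pairs $(X_i,\psi_i)$ are independent copies of $(X,\psi)$. Let $W=\E[\xi\otimes\psi]$ and $z=\xi-W\psi$, and define $z_i$ likewise. With $C_z=\E[z\otimes z]$,
\begin{equation}\label{eq:split}
\E[z\otimes\psi]=0,\qquad C=WW^*+C_z,\qquad\tr C_z=\sigma^2.
\end{equation}
Since $W$ has rank at most $\ell$, we have $R_{C,\ell}\le\sigma^2$.

\medskip\noindent\emph{Step 1: the good event.}
Let $\mathcal T=2^{\mathbb Z}\cap[\sigma^2/n,16\sigma^2]$, a set of at most $n$ points. For $t\in\mathcal T$,
\[
\sum_j\min(1,B\lambda_j/t)\le\ell+B\sigma^2/t\le2n^2.
\]
Apply Lemmas~\ref{lem:upper} and~\ref{lem:tail} with $x=14\Lambda$ at each $t\in\mathcal T$, and apply Lemma~\ref{lem:blocks}. With probability at least $1-\delta-100^{-q}$, the conclusions of Lemma~\ref{lem:blocks} hold and, for all $t\in\mathcal T$,
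\begin{equation}\label{eq:events}
\av_b\Sigma_b^{-1}\preceq(1+\eta)I,\qquad I-\bar F_t\succeq\frac{t(C+tI)^{-1}}{1+\eta},\qquad\sum_{j>\ell}\gamma_j(t)\le\frac{2\sigma^2}t+\eta.
\end{equation}
Here $\eta\asymp\eps$ is deterministic, and $\eta\le1/4$ for large $c_0$. We work on this event.

If $\sigma>0$, some $t\in\mathcal T$ is at least $8\sigma^2$, and for this $t$ we get $\gamma_{\ell+1}(t)\le1/2$. If $\sigma=0$, then almost surely $\dim\Hk_0\le\ell$ and $\hat t=0$. In both cases $\hat t\le16\sigma^2$. From now on $t=\hat t$.

\medskip\noindent\emph{Step 2: reduction.}
Let $\bar U=\av_bU_b$, $N=\Pi(W+\bar U)$ and $\Pi_-=\Pi-\hat P$. Given $y\in\R^\ell$, put $a_i=\chi_i\inner{\psi_i}{\Sigma_b^{-1}y}$ for $i\in I_b$. By the definitions in Lemma~\ref{lem:blocks},
\begin{equation}\label{eq:trial}
\frac1m\sum_{i\in I_b}a_i\xi_i=(W+U_b)y,\qquad\frac1m\sum_{i\in I_b}a_i^2=\inner y{\Sigma_b^{-1}y}.
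\end{equation}
In particular, $W+U_b$ has range in $\Hk_0$ for $b\le q$. Therefore
\begin{equation}\label{eq:landmarks}
\hs{(I-\Pi)W}^2\le\min_{b\le q}\hs{U_b}^2\lesssim\eps\sigma^2.
\end{equation}
By \eqref{eq:split},
\[
R(\hat P)=\hs{(I-\Pi)W}^2+\hs{\Pi_-W}^2+\sigma^2-\tr(\hat PC_z).
\]
Also $\hs{\Pi_-W}^2\le(1+\eta)\hs{\Pi_-N}^2+(1+1/\eta)\hs{\bar U}^2$, and the last term is $O(\eps\sigma^2)$. As $\tr(\hat PC_z)\le\sigma^2$, it suffices to prove
\begin{equation}\label{eq:goal}
\hs{\Pi_-N}^2\le\tr(\hat PC_z)+O(\eps\sigma^2).
\end{equation}

\medskip\noindent\emph{Step 3: a variational inequality.}
For $t\ge0$ and $f\in\Hk$, solving the ridge regression problem on the right gives
\[
\inner f{(I-F_{b,t})f}=\min_{a}\Big\{\Big\|f-\frac1m\sum_{i\in I_b}a_i\xi_i\Big\|^2+\frac tm\sum_{i\in I_b}a_i^2\Big\}.
\]
Insert the coefficients from \eqref{eq:trial}, using the same $y$ in every block, and average over $b$. We have
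\[
\av_b\norm{f-(W+U_b)y}^2\le\norm{f-(W+\bar U)y}^2+\av_b\norm{U_by}^2.
\]
For $f\in\Hk_0$, the first term on the right equals $\norm{f-Ny}^2+\norm{(I-\Pi)(W+\bar U)y}^2$. Hence
\begin{equation}\label{eq:star}
\inner f{(I-\bar F_t)f}\le\norm{f-Ny}^2+(1+\eta)t\norm y^2+\inner y{\Gamma y}\qquad(f\in\Hk_0,\ y\in\R^\ell),
\end{equation}
where
\[
\Gamma=\av_bU_b^*U_b+(W+\bar U)^*(I-\Pi)(W+\bar U).
\]
Lemma~\ref{lem:blocks} and \eqref{eq:landmarks} give $\tr\Gamma\lesssim\eps\sigma^2$.

\medskip\noindent\emph{Step 4: the case $t\le\sigma^2/n$.}
Let $G=(I-\bar F_t)_{\Hk_0}$. This operator is positive and commutes with $\hat P$. Since $\gamma_{\ell+1}(t)\le1/2$, we have $G\succeq\frac12\Pi_-$. Take $f=Ny$ in \eqref{eq:star} and sum over $y$ in an orthonormal basis. This yields
\[
\tfrac12\hs{\Pi_-N}^2\le(1+\eta)\ell t+\tr\Gamma\lesssim\eps\sigma^2,
\]
which implies \eqref{eq:goal}.

\medskip\noindent\emph{Step 5: the case $t>\sigma^2/n$.}
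Now $t\in\mathcal T$. By minimality of $\hat t$, we have $\gamma_{\ell+1}(t/2)>1/2$. Since $\bar F_t\succeq\frac12\bar F_{t/2}$, it follows that $\gamma_{\ell+1}(t)>1/4$. On $\Hk_0$ define
\[
\hat C=t(G^{-1}-I).
\]
This operator is positive definite, its eigenvalues are $\mu_j=t\gamma_j(t)/(1-\gamma_j(t))$, and $\hat P$ projects onto $\ell$ of its leading eigenvectors. By \eqref{eq:events},
\begin{equation}\label{eq:mu}
t/3\le\mu_{\ell+1}\le t,\qquad\sum_{j>\ell}\mu_j\le2t\sum_{j>\ell}\gamma_j(t)\le4\sigma^2+2\eta t\le12\sigma^2.
\end{equation}
Let $\Omega=(1+\eta)I+\Gamma/t$. Minimizing \eqref{eq:star} over $y$ gives $G\preceq(I+N\Omega^{-1}N^*/t)^{-1}$. Inverting,
\begin{equation}\label{eq:lowerC}
\hat C\succeq N\Omega^{-1}N^*.
\end{equation}
In the other direction, \eqref{eq:events} and \eqref{eq:compress} give $G\succeq t(C_{\Hk_0}+tI)^{-1}/(1+\eta)$. Thus $\hat C\preceq(1+\eta)C_{\Hk_0}+\eta tI$. Using \eqref{eq:split} and $\Pi W=N-\Pi\bar U$, we obtain
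\begin{equation}\label{eq:upperC}
\hat C\preceq(1+\eta)^2NN^*+Z+\eta tI,\qquad Z=(1+\eta)\big(C_z+(1+1/\eta)\bar U\bar U^*\big)_{\Hk_0}.
\end{equation}
Here $\tr(\hat PZ)\le\tr(\hat PC_z)+O(\eps\sigma^2)$. By \eqref{eq:mu}--\eqref{eq:upperC}, Proposition~\ref{prop:pert} applies with $3\eta$ in place of $\eta$. Its conclusion is \eqref{eq:goal}.\qed

\begin{lemma}\label{lem:blocks}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta/2-100^{-q}$, there are $\chi_i\in\{0,1\}$ such that
\[
\Sigma_b=\frac1m\sum_{i\in I_b}\chi_i\psi_i\psi_i^\top,\qquad V_b=\frac1m\sum_{i\in I_b}\chi_i\,z_i\otimes\psi_i,\qquad U_b=V_b\Sigma_b^{-1}
\]
are well defined, $\av_b\Sigma_b^{-1}\preceq(1+O(\eps))I$, and
\[
\hs{\av_bU_b}\lesssim\eps\sigma,\qquad\av_b\hs{U_b}^2\lesssim\eps\sigma^2,\qquad\min_{b\le q}\hs{U_b}^2\lesssim\eps\sigma^2.
\]
\end{lemma}

\begin{proof}
Define two truncations,
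\[
\chi_i'=\one\{\norm{\psi_i}^2\le L\},\qquad\chi_i''=\chi_i'\,\one\{\norm{z_i}^2\le8L\sigma^2\}.
\]
Let $\Sigma_b',V_b'$ and $\Sigma_b'',V_b''$ be the corresponding block averages. Definition~\ref{def:factor} and Markov's inequality give $\norm{\E\Sigma_b'-I}\le1/n$ and $\norm{\E\Sigma_b''-I}\le1/n+1/8$. Since $\E[z\otimes\psi]=0$, the Cauchy--Schwarz inequality gives $\hs{\E V_b'}\le\sigma/\sqrt n$. Since the coordinates of $\psi$ are orthonormal in $L^2$, Bessel's inequality gives $\hs{\E V_b''}\le\sigma$. Independence within a block gives
\begin{equation}\label{eq:moments}
\E\hs{V_b'}^2\le\frac{2L\sigma^2}m,\qquad\E(\Sigma_b'-I)^2\preceq\frac{2L}mI.
\end{equation}
The terms $\chi_i''z_i\otimes\psi_i$ have Hilbert--Schmidt norm at most $\sqrt8L\sigma$ and second moment at most $L\sigma^2$. As $m\ge c_0L\Lambda$, Proposition~\ref{prop:conc}(iii) and (iv) show that each of the events
\begin{equation}\label{eq:each}
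\norm{\Sigma_b'-I}\le\tfrac12,\qquad\norm{\Sigma_b''-I}\le\tfrac12,\qquad\hs{V_b''}\le2\sigma
\end{equation}
is likely, for every $b$.

Call block $b$ \emph{regular} if $\hs{V_b'}\le\sigma$, and let $r_b$ be the indicator of this event. Set $\chi_i=\chi_i'$ in regular blocks and $\chi_i=\chi_i''$ in the others. By \eqref{eq:moments},
\[
\E(1-r_b)\le\frac{2L}m,\qquad\hs{\E[r_bV_b']}\le\hs{\E V_b'}+\E\big[(1-r_b)\hs{V_b'}\big]\le\frac\sigma{\sqrt n}+\frac{2L\sigma}m\lesssim\eps\sigma.
\]
The blocks are independent, so Proposition~\ref{prop:conc}(ii) and \eqref{eq:moments} show that the following bounds are likely:
\[
\av_b(1-r_b)\lesssim\eps,\qquad\av_br_b\hs{V_b'}^2\lesssim\eps\sigma^2,\qquad\big\|\av_b(\Sigma_b'-I)^2\,\one\{\norm{\Sigma_b'-I}\le\tfrac12\}\big\|\lesssim\eps.
\]
Next apply part (iv) of that proposition to the $B$ variables $r_bV_b'$, and part (iii) to all $n$ observations. It is likely that
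\[
\hs{\av_br_bV_b'}\lesssim\eps\sigma+\sigma\sqrt{L\Lambda/n}+\sigma\Lambda/B\lesssim\eps\sigma,\qquad\norm{\av_b\Sigma_b'-I}\lesssim\eps.
\]
Assume all these likely events. The irregular blocks form a fraction $O(\eps)$ of all blocks, and their contributions are bounded by \eqref{eq:each}. With $D_b=\Sigma_b-I$ we therefore have $\norm{D_b}\le1/2$ and
\[
\norm{\av_bD_b}\lesssim\eps,\qquad\norm{\av_bD_b^2}\lesssim\eps,\qquad\hs{\av_bV_b}\lesssim\eps\sigma,\qquad\av_b\hs{V_b}^2\lesssim\eps\sigma^2.
\]
The bound on $\av_b\Sigma_b^{-1}$ follows from $\Sigma_b^{-1}\preceq I-D_b+2D_b^2$. The bound on $\av_b\hs{U_b}^2$ follows from $\hs{U_b}\le2\hs{V_b}$. For the mean, note that $U_b=V_b-U_bD_b$. Writing $\sum_bU_bD_b$ as a block row times a block column gives
\[
\hs{\av_bU_bD_b}^2\le\big(\av_b\hs{U_b}^2\big)\,\norm{\av_bD_b^2}\lesssim\eps^2\sigma^2.
\]

Finally, by \eqref{eq:moments}, each block independently satisfies $\hs{V_b'}^2\le200L\sigma^2/m$ with probability at least $0.99$. Such a block is regular if $c_0\ge200$. One of the first $q$ blocks has this property except with probability $100^{-q}$, which proves the last bound.
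\end{proof}

The next lemma says that the harmonic mean overestimates no direction by much. It uses the exponential moment idea of \citet{Catoni12}, which \citet{Minsker18} extended to matrices.

\begin{lemma}\label{lem:upper}
Under Assumption~\ref{ass}, let $t,x>0$ and $S=\sum_j\min(1,B\lambda_j/t)$. With probability at least $1-S/(e^x-1)$,
\[
I-\bar F_t\succeq(1-x/B)\,t(C+tI)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $T_b=(C+tI)^{1/2}(C^{(b)}+tI)^{-1}(C+tI)^{1/2}$. Then $\E T_b^{-1}=I$ and $T_b\preceq I+C/t$. Fix a subspace $V$ of finite dimension $d$. From the scalar inequality $e^{1-y}\le1/y$ for $y>0$ and from \eqref{eq:compress},
\[
\E\exp\big(I-(T_b)_V\big)\preceq\E(T_b^{-1})_V=I.
\]
Let $y_1,\dots,y_d$ be the eigenvalues of $Y=\sum_b(I-T_b)_V$. Proposition~\ref{prop:conc}(i) gives $\E\sum_j(e^{y_j}-1)\le0$. Since $Y\succeq-BC_V/t$, monotonicity of eigenvalues gives $\sum_j(1-e^{y_j})_+\le S$. Consequently $\E\sum_j(e^{y_j}-1)_+\le S$. By Markov's inequality, $Y\preceq xI$ except with probability $S/(e^x-1)$.

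Let $V$ run through an increasing sequence of subspaces with dense union. The exceptional events increase, so $\sum_b(I-T_b)\preceq xI$ holds on $\Hk$ with the same probability bound. Conjugating by $(C+tI)^{-1/2}$ and multiplying by $t/B$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:tail}
For $t,x>0$, with probability at least $1-e^{-x}$, we have $\sum_{j>\ell}\gamma_j(t)\le2\sigma^2/t+x/B$.
\end{lemma}

\begin{proof}
Let $Q$ project onto the orthogonal complement of the range of $W$, so that $Q\xi_i=Qz_i$. Since $I-Q$ has rank at most $\ell$,
\[
\sum_{j>\ell}\gamma_j(t)\le\sum_{j>\ell}\lambda_j(\bar F_t)\le\tr(Q\bar F_t).
\]
Fix a block, and suppose $h$ of its points have $\norm{z_i}^2>mt$. Obtain $A$ from $C^{(b)}$ by deleting the terms of these points. Then $F_{b,t}-A(A+tI)^{-1}$ lies between $0$ and $I$, and it has rank at most $h$ by the resolvent identity. Also $A(A+tI)^{-1}\preceq A/t$. Hence $\tr(QF_{b,t})\le h+\tr(QA)/t$, and averaging gives
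\[
\tr(Q\bar F_t)\le\frac1B\sum_{i=1}^n\min\Big(1,\frac{\norm{z_i}^2}{mt}\Big).
\]
The sum has independent terms in $[0,1]$ and mean at most $B\sigma^2/t$. Apply Proposition~\ref{prop:conc}(ii) with $d=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

$(i)$ Let $\lambda=1/(10n)$ and $X=(\sqrt{\lambda\ell}\,\omega,\zeta)\in\R^{\ell+1}$, where $\omega$ is uniform on the unit sphere of $\R^\ell$. The variable $\zeta$ is symmetric, is independent of $\omega$, and has a density. With probability $2\delta/n$ it satisfies $8n\lambda\le\zeta^2\le9n\lambda$, and otherwise $\zeta^2\le2\delta\lambda$. Then $\norm X\le1$ and $C=\mathrm{diag}(\lambda I_\ell,\E\zeta^2)$, with $\E\zeta^2\le20\delta\lambda<\lambda$. Thus $L_{C,\ell}=\ell$ and $R_{C,\ell}\le20\delta\lambda$.

With probability at least $1-e^{-2\delta}\ge\delta$, some $X_i$ has $\zeta_i^2\ge8n\lambda$. Let $v$ be the unit normal to the EKPCA subspace. It minimizes $\inner v{C_nv}$, and the first $\ell$ diagonal entries of $C_n$ average to $\lambda$. Hence $\inner v{X_i}^2\le n\inner v{C_nv}\le n\lambda$, which gives
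\[
|v_{\ell+1}|\sqrt{8n\lambda}\le\sqrt{n\lambda}+\sqrt{\ell\lambda}\le2\sqrt{n\lambda}.
\]
So $v_{\ell+1}^2\le1/2$, and the reconstruction error is $\inner v{Cv}\ge\lambda/2\ge R_{C,\ell}/(40\delta)$. Almost surely any $\ell+1$ sample points span $\R^{\ell+1}$, so NY-KPCA coincides with EKPCA.

\medskip\noindent
$(ii)$ Put $\eta=\frac13\sqrt{L\log(\ell/\delta)/n}\le1/3$. For $1\le j\le\ell+1$, let $\Pb_j$ put mass $(1-\eta)/L$ on $e_j$, mass $1/L$ on each other $e_i$ with $i\le\ell+1$, and the remaining mass on $0$. Then $\Pb_j\in\Cl(\ell,L)$ and $R_{C,\ell}=(1-\eta)/L$.

Given $P$, let $s_i=\norm{(I-P)e_i}^2$ and $s=\sum_{i\le\ell+1}s_i$, so that $s\ge1$. Let $J$ maximize $s_i$ over $i\le\ell+1$. If $J\ne j$, then $s_j\le s/2$, and under $\Pb_j$,
\[
R(P)=\frac{s-\eta s_j}L\ge\frac{1-\eta/2}L\ge(1+\eta/2)R_{C,\ell}.
\]
It remains to rule out that $\Pb_j^n(J\ne j)\le\delta$ for all $j$. In that case some $j\ne1$ has $\Pb_1^n(J=j)\le\delta/\ell$, while $\Pb_j^n(J=j)\ge3/4$. The data processing inequality gives
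\[
\mathrm{KL}(\Pb_j^n\,\|\,\Pb_1^n)\ge\tfrac34\log(\ell/\delta)-\log2\ge\tfrac14\log(\ell/\delta).
\]
But this divergence equals $\frac{n\eta}L\log\frac1{1-\eta}\le2n\eta^2/L=\frac29\log(\ell/\delta)$, a contradiction.

\medskip\noindent
$(iii)$ We use a population version of the example of \citet{DV06}. For each $j\le\ell$, with probability $1/L$, let $X=(e_j+w)/\sqrt2$, where $w$ is uniform on $\{\pm e_{\ell+1},\dots,\pm e_{\ell+d}\}$. Otherwise let $X=0$. Then $C=\frac1{2L}\mathrm{diag}(I_\ell,\frac\ell dI_d)$. For $d>\ell$, we have $L_{C,\ell}=L$ and $R_{C,\ell}=\ell/(2L)$.

Let $\nu_j$ count the points of type $j$ among the first $m$. By Markov's inequality, $\sum_j\nu_j\le2m\ell/L$ with probability at least $1/2$. For large $d$, the vectors $w$ of these points are orthogonal with probability at least $5/6$. On both events, the squared distance from $e_j$ to the span of the points is $1/(1+\nu_j)$. Convexity gives $\sum_j1/(1+\nu_j)\ge\ell L/(3m)$. Therefore
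\[
R(P)\ge\frac1{2L}\Big(\frac{\ell L}{3m}+\frac\ell d(d-\ell)\Big)=R_{C,\ell}\Big(1+\frac L{3m}-\frac\ell d\Big),
\]
and the claim follows for large $d$.

\medskip\noindent
$(iv)$ Rescaling $X$ by a power of $2$ changes neither $\hat P$ nor $\Ex$, so we may ignore the constraint $\norm X\le1$. Let $a=4/(25B)$ and $X=(1,\zeta)$ with $\zeta$ symmetric. Let $\zeta^2=1-a+2m$ with probability $1/(25n)$, in which case we call the point \emph{rare}. Otherwise let $\zeta^2=1-a$. Then $C=\mathrm{diag}(1,1-a/2)$ and $L_{C,1}=1$.

A rare point occurs with probability at least $1-e^{-1/25}>0.039$. By Hoeffding's inequality, every block contains each of the two common points at least $m/4$ times, except with probability $2ne^{-m/10}<0.002$. Assume both events. Then $\Hk_0=\R^2$ and $C^{(b)}\succeq\frac13I$ for all $b$. So $\gamma_2(1/4)>1/2$, and $t=\hat t\ge1/2$.

A block with $r$ rare points has $C^{(b)}_{11}=1$ and $C^{(b)}_{22}=1+x$, where $x=2r-a$. The formula for a $2\times2$ inverse gives
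\[
(F_{b,t})_{22}-(F_{b,t})_{11}=\frac{tx}{\det(C^{(b)}+tI)},\qquad t(1+t)\le\det(C^{(b)}+tI)\le(1+t)(1+x+t).
\]
The difference is at least $-a/(1+t)$ if $r=0$, and at least $1/(5(1+t))$ if $r\ge1$. Since $aB<1/5$, we get $(\bar F_t)_{22}>(\bar F_t)_{11}$. The leading unit eigenvector $v$ of $\bar F_t$ thus has $v_2^2>1/2$. Hence $R(\hat P)-R_{C,1}=av_2^2/2\ge m/(25n)$, while $R_{C,1}\le1$.\qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

For large $c_2$, the stated $m$ satisfies the hypotheses of Theorem~\ref{thm:main}, and $q\le B$. Both terms in \eqref{eq:main} are of order $\sqrt{L\log(n/\delta)/n}$, and $100^{-q}\le\delta$.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}

Part $(i)$ is Theorem~\ref{thm:main} with $L=4\ell$ and $\delta=1/n$. For the other parts, let $a_j=Aj^{-\alpha}$, with $A$ chosen so that $\sum_ja_j=1/8$. Put $\lambda=a_\ell$, so that $\ell\lambda\le1/8$. In both constructions $C$ is diagonal, $\lambda_j\asymp a_j$ and $R_{C,\ell}\asymp\ell\lambda$.

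Let $S$ index the $\ell$ largest diagonal entries of $C$. Any projector $P$ of rank at most $\ell$ has $\sum_{j\in S}(1-P_{jj})\ge\sum_{j\notin S}P_{jj}$. It follows that
\begin{equation}\label{eq:gap}
R(P)-R_{C,\ell}\ge\frac{\lambda_\ell-\lambda_{\ell+1}}2\Big(\sum_{j\in S}(1-P_{jj})+\sum_{j\notin S}P_{jj}\Big).
\end{equation}

\medskip\noindent
$(ii)$ We use Assouad's method \citep[Section~2.7]{Tsybakov09}. Let $\eta=\frac14\sqrt{\ell/n}$, and define $X$ as follows.
\begin{itemize}
\item For $j\le\ell/2$, let $X=\sqrt{a_j/p_j}\,e_j$ with probability $p_j=\max(a_j,1/(4\ell))$.
\item Split the indices $\ell/2<j\le3\ell/2$ into pairs. Let $X=\sqrt{4\ell\lambda}\,e_j$ with probability $(1+\eta)/(4\ell)$ for one index of each pair, and $(1-\eta)/(4\ell)$ for the other.
\item For $j>3\ell/2$, let $X=e_j$ with probability $a_j$. Put the remaining mass on $0$.
\end{itemize}
Each of these $2^{\ell/2}$ distributions belongs to $\Cl_\alpha$ and has $\lambda_\ell-\lambda_{\ell+1}=2\eta\lambda$.

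Two distributions that differ in one pair give sample laws with divergence $\frac{n\eta}{2\ell}\log\frac{1+\eta}{1-\eta}\le3/32$. Their total variation distance is below $1/4$ by Pinsker's inequality. In each pair, guess that the heavier index is the one with the larger $P_{jj}$. For some distribution in the family, the expected fraction of wrong guesses is then at least $3/8$. This fraction is therefore at least $1/4$ with probability at least $1/6$. Each wrong guess contributes at least $1$ to the bracket in \eqref{eq:gap}, so $\Ex(P)\gtrsim\eta$.

\medskip\noindent
$(iii)$ Let $\eta=\frac12n^{-(1-\theta)/2}$. Set $\lambda_j=\lambda$ for $\ell/2<j\le\ell$, $\lambda_j=(1-\eta)\lambda$ for $\ell<j\le2\ell$, and $\lambda_j=a_j$ otherwise. With probability $1/2$, let $X=\sum_{j\le\ell}\pm\sqrt{2\lambda_j}\,e_j$ with independent uniform signs. For $j>\ell$, let $X=e_j$ with probability $\lambda_j$. Put the remaining mass on $0$. Then $C=\mathrm{diag}(\lambda_j)$ and $L_{C,\ell}=2\ell$, so the distribution belongs to $\Cl_\alpha$. The operator $C_n$ is the direct sum of a block on $S=\{1,\dots,\ell\}$ and a diagonal block with entries $\nu_j/n$, where $\nu_j$ counts the occurrences of $e_j$.

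We count eigenvalues above $\tau=(1+\eta)\lambda$. Let $V$ be the span of the $e_j$ with $\ell/2<j\le\ell$. Then $\E\hs{(C_n)_V-\lambda I}^2\le(\ell\lambda)^2/n$. The expected number of eigenvalues of $(C_n)_V$ above $\tau$ is thus at most $\ell^2/(n\eta^2)=4\ell^2n^{-\theta}=o(\ell)$. By interlacing, with probability tending to one, the block on $S$ has at most $3\ell/4$ eigenvalues above $\tau$.

For $\ell<j\le2\ell$, the count $\nu_j$ is binomial with mean $(1-\eta)n\lambda$, and $\eta n\lambda\asymp\sqrt{n\lambda}$. So $\Pb^n(\nu_j>n\tau)$ is bounded below by a positive constant. This follows from the central limit theorem if $\theta<1$ and from the Poisson limit if $\theta=1$. These events are negatively correlated, as the counts are multinomial. By Chebyshev's inequality, with probability tending to one, at least $c\ell$ of them occur, for some constant $0<c\le1/4$.

If $C_n$ has at most $\ell$ eigenvalues above $\tau$, then EKPCA keeps all of them, and $\sum_{j\notin S}P_{jj}\ge c\ell$. Otherwise it keeps only eigenvectors with eigenvalues above $\tau$, and $\sum_{j\in S}P_{jj}\le3\ell/4$. In both cases \eqref{eq:gap} gives $\Ex(P)\gtrsim\eta$.\qed

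\section{Conclusions}

Subsampling can regularize kernel PCA. Under the coherence condition that motivates uniform Nystr\"om sampling, an ensemble of Nystr\"om projections attains the minimax relative error, while exact KPCA does not. The optimal block size is also the smallest number of uniform landmarks with which that error can be attained.

Several questions remain. The ridge is selected from the data, but the best $m$ depends on $L$, and we have not constructed an adaptive choice. For $L\log n\lesssim n\lesssim L\log^3n$ our upper and lower bounds do not match. Our results are theoretical, and the size of the gain on real data has yet to be measured. Finally, Lemma~\ref{lem:upper} does not refer to the reconstruction error, so it may be useful for other spectral methods, such as kernel canonical correlation analysis.

\appendix
\section{Technical Results}

The following deterministic inequality involves neither an eigengap nor the size of the leading eigenvalues.

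\begin{proposition}\label{prop:pert}
Let $\hat C$ be positive definite on a Hilbert space $H$ of finite dimension greater than $\ell$, with eigenvalues $\mu_1\ge\mu_2\ge\dots$. Let $\hat P$ project onto $\ell$ leading eigenvectors. Suppose $t/3\le\mu_{\ell+1}\le t$, $0<\eta\le1$, and
\[
N\big((1+\eta)I+\Gamma/t\big)^{-1}N^*\preceq\hat C\preceq(1+\eta)NN^*+Z+\eta tI
\]
for some $N:\R^\ell\to H$ and some $\Gamma,Z\succeq0$. Then
\[
\hs{(I-\hat P)N}^2\le(1+\eta)\tr(\hat PZ)+5\tr\Gamma+12\eta\sum_{j>\ell}\mu_j.
\]
\end{proposition}

\begin{proof}
Let $\Omega=(1+\eta)I+\Gamma/t$. By the first inequality, $O=\hat C^{-1/2}N\Omega^{-1/2}$ is a contraction. Let $V$ be the range of $\hat P$, and write $O_+:\R^\ell\to V$ and $O_-:\R^\ell\to V^\perp$ for the two components of $O$.

Conjugate the second inequality by $\hat C^{-1/2}$ and compress it to $V$. Since $\hat C_V\succeq\mu_{\ell+1}I\succeq(t/3)I$, we get
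\[
I\preceq(1+\eta)O_+\Omega O_+^*+\hat C_V^{-1/2}Z_V\hat C_V^{-1/2}+3\eta I.
\]
Using $(1+\eta)^2\le1+3\eta$ and $\norm{O_+}\le1$, this becomes
\[
I-O_+O_+^*\preceq6\eta I+Y,\qquad Y=\frac2tO_+\Gamma O_+^*+\hat C_V^{-1/2}Z_V\hat C_V^{-1/2}.
\]
Here $Y\succeq0$ and $\mu_{\ell+1}\tr Y\le2\tr\Gamma+\tr(\hat PZ)$.

Because $O_+$ maps between spaces of the same dimension, $I-O_+^*O_+$ and $I-O_+O_+^*$ have the same eigenvalues. Moreover, $O_-^*O_-\preceq I-O_+^*O_+$. Thus $\lambda_j(O_-O_-^*)\le6\eta+\lambda_j(Y)$ for all $j$. By von Neumann's trace inequality on $V^\perp$,
\[
\tr(O_-^*\hat CO_-)\le\sum_{j\ge1}\mu_{\ell+j}\big(6\eta+\lambda_j(Y)\big)\le6\eta\sum_{j>\ell}\mu_j+2\tr\Gamma+\tr(\hat PZ).
\]
Finally, $(I-\hat P)N=\hat C^{1/2}O_-\Omega^{1/2}$ and $O_-^*\hat CO_-\preceq tI$. Therefore
\[
\hs{(I-\hat P)N}^2=\tr(O_-^*\hat CO_-\Omega)\le(1+\eta)\tr(O_-^*\hat CO_-)+\tr\Gamma,
\]
and the claim follows.
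\end{proof}

Parts (i)--(iii) below are standard forms of Lemma~3.4 and the matrix Chernoff and Bernstein bounds in \citet{Tropp12}. Part (iv) is the Bernstein inequality in Hilbert space \citep{Pinelis94}.

\begin{proposition}\label{prop:conc}
Let $A_1,\dots,A_r$ be independent, identically distributed, bounded symmetric $d\times d$ random matrices, and let $x>0$.
\begin{itemize}
\item[(i)] If $\E e^{A_1}\preceq I$, then $\E\tr\exp(\sum_iA_i)\le d$.
\item[(ii)] If $0\preceq A_1\preceq I$, then $\norm{\sum_iA_i}\le2r\norm{\E A_1}+x$ with probability at least $1-de^{-x}$.
\item[(iii)] If $0\preceq A_1\preceq LI$ and $\E A_1\preceq I$, then, with probability at least $1-2de^{-x}$,
\[
\Big\|\frac1r\sum_iA_i-\E A_1\Big\|\le\sqrt{\frac{2Lx}r}+\frac{Lx}r.
\]
\item[(iv)] Let $v_1,\dots,v_r$ be independent and identically distributed in a separable Hilbert space, with $\norm{v_1}\le h$ and $\E\norm{v_1}^2\le s^2$. Then, with probability at least $1-2e^{-x}$,
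\[
\Big\|\frac1r\sum_iv_i-\E v_1\Big\|\le s\sqrt{\frac{2x}r}+\frac{2hx}r.
\]
\end{itemize}
\end{proposition}

\end{document}
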